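# Limits to the global convergence of inertia-corrected Newton methods for nonconvex-nonconcave minmax optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chinchilla, Yang and Hespanha modify Newton's method for minmax optimization by shifting each player's Hessian block by a multiple of the identity until the local quadratic model has a minmax solution. Their guarantees are local, and they propose Armijo rules, merit functions and filters as a route to non-local ones. We show that no such device gives a general global guarantee. We construct a smooth coercive problem in four variables whose only equilibrium is its global minmax, and on which the unmodified Newton method with backtracking converges from every point. Yet every modified Newton sequence that starts outside an arbitrarily thin cylinder stays away from the solution, for all admissible shifts and all step sizes in $(0,1]$. We then find a sharp threshold. Consider the problems whose Hessian everywhere has minmax inertia, singular values at least $\sigma$, and $\nabla_{yy}f\prec\delta I$. The modified method can be globalized on this class if and only if $\delta\le\sigma$. If the test that guarantees instability of non-minmax equilibria is also imposed at every iterate, the threshold drops to zero: the method then fails from an open set on $xy-\frac\delta2\log(1+y^2)$, for every $\delta\in(0,1]$.

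## 1 Introduction

Minmax problems model decisions that must withstand an adversary, as in robust control and adversarial learning. Newton's method finds their equilibria quickly, but it does not distinguish the equilibria that solve the problem from those that do not.

In minimization one remedy serves two purposes. Making the Hessian positive definite repels the iterates from strict saddle points. It also produces a descent direction, which a line search turns into a global convergence result.

Chinchilla, Yang and Hespanha [1] carried the first purpose over to minmax optimization. They shift the Hessian until the quadratic model has a unique minmax, a requirement they call the Local Quadratic Approximation Condition (LQAC). A further inertia test makes the remaining non-minmax equilibria unstable. Their conclusion names the second purpose as the main open direction, and suggests an Armijo rule, filters and merit functions.

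**The main contribution of this article** is to show that the LQAC is itself an obstacle to global convergence. Theorem 1, in Section 3, gives a coercive problem whose Hessian is nonsingular everywhere and whose only equilibrium is its global minmax. The unmodified Newton method with backtracking solves it from every initial point. However, the solution has a neighborhood that no step satisfying the LQAC, with step size in $(0,1]$, can enter from outside. This holds even if the shifts and step sizes are chosen with full knowledge of the solution.

In Section 4 we determine how much nonconcavity the method tolerates. Suppose that the Hessian always has the inertia of a minmax, that its singular values are at least $\sigma$, and that $\nabla_{yy}f\prec\delta I$. If $\delta\le\sigma$, an Armijo rule gives global convergence to the equilibrium. If $\delta>\sigma$, there is a planar problem in this class, with a strict local minmax, on which no choice of parameters does (Theorem 2).

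The instability guarantee has a separate cost. On arbitrarily small perturbations of $xy$, the algorithm of [1] fails from an open set, although it would terminate in two full steps without its instability test (Theorem 3). The threshold is also zero for every rule that selects the shifts from the Hessian alone and keeps non-minmax equilibria non-attracting for all constant step sizes (Theorem 4).

These are limits of a family of methods, not hardness results. Every problem we construct is solved by the unmodified Newton method with backtracking.

**Notation:** We write $z=(x,y)\in\mathbb R^{n_x}\times\mathbb R^{n_y}$ and $H(z)=\nabla_{zz}f(z)$. Norms are Euclidean or spectral. The inertia of a symmetric matrix lists its numbers of positive, negative and zero eigenvalues. An equilibrium is a zero of $\nabla f$. Primes denote derivatives of functions of one variable, and subscripts on $F$ denote partial derivatives.

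### 1.1 Literature Review

Global results for second-order minmax methods mostly rely on concavity. Huang, Zhang and Zhang [2] treat convex-concave problems. For problems strongly concave in $y$, Ma, Xiao and Zhang use the merit function $f+\frac\beta2\|\nabla_yf\|^2$ to obtain line-search methods [3] and a single-loop regularized Newton method [4]. Without concavity, Hu and Simchi-Levi [5] obtain almost sure global convergence using random restarts over the whole space. Inertia correction has also been extended to dynamic games, with local instability results [6].

The closest precedent for our threshold is due to Grimmer, Lu, Worah and Mirrokni [7]. They prove that a damped proximal point method converges when the interaction between the players dominates the nonconvexity, and they show that their condition is tight for that method. The positive half of Theorem 2 is in the same spirit. Its negative half holds simultaneously for all adaptive choices of two regularization parameters and a step size.

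Several nonconvergence results are related to Theorem 1. Hsieh, Mertikopoulos and Cevher [8] show that Robbins–Monro schemes can be attracted to cycles, both in almost bilinear games and in games where a cycle shields a solution. Letcher [9] rules out global convergence and measures of progress using games whose only critical point is undesirable. He also hides a desirable point in a small region of a non-zero-sum game. Mourrat [10] constructs periodic orbits of the gradient descent-ascent flow under a two-sided Polyak–Łojasiewicz condition.

These works do not cover all the steps allowed by the LQAC. Such steps include exact Newton steps wherever the quadratic model is already well posed, as well as arbitrarily long steps from nearly singular models. Our example traps all of them at once, on a problem that has a global minmax and is easy for Newton's method. Defeating a whole class of step rules with one well-posed problem follows the approach of Wächter and Biegler [11] in nonlinear programming, although the mechanism is different.

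## 2 Newton steps for minmax optimization

Let $f$ be twice continuously differentiable, and consider

$$\min_{x\in\mathbb R^{n_x}}\ \max_{y\in\mathbb R^{n_y}} f(x,y).$$

We call $f$ *coercive* if $f(x,y)\to-\infty$ as $\|y\|\to\infty$ for each $x$, and $\max_yf(x,y)\to\infty$ as $\|x\|\to\infty$. A *global minmax* is a point $(x^*,y^*)$ where $x^*$ minimizes $\sup_yf(\cdot,y)$ and $y^*$ maximizes $f(x^*,\cdot)$.

### 2.1 The modified Newton method

For $\epsilon_x,\epsilon_y\ge0$, let $E=\operatorname{diag}(\epsilon_xI,-\epsilon_yI)$. The condition introduced in [1] is

$$\nabla_{yy}f(z)-\epsilon_yI\prec0,\qquad \operatorname{inertia}\big(H(z)+E\big)=(n_x,n_y,0).\tag{LQAC}$$

Given its first part, its second part is equivalent to the Schur complement condition

$$\nabla_{xx}f+\epsilon_xI+\nabla_{xy}f\,(\epsilon_yI-\nabla_{yy}f)^{-1}\nabla_{yx}f\succ0.\tag{1}$$

An equilibrium at which (LQAC) holds with $E=0$ is a *strict local minmax*. It is then a local minmax in the sense of [12].

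**Definition 1 (Admissible step).** A step from $z$ to $z^+$ is *admissible* if

$$z^+=z-\alpha\big(H(z)+E\big)^{-1}\nabla f(z)\tag{2}$$

for some $\alpha\in(0,1]$ and some $\epsilon_x,\epsilon_y\ge0$ satisfying (LQAC) at $z$. A sequence is admissible if each of its steps is.

The definition does not restrict how the three parameters are selected. It therefore covers the algorithm of [1] combined with any backtracking rule, merit function or filter. The interior-point iteration of [1] reduces to (2) when there are no constraints, so our examples also rule out a general global theorem for that iteration.

The two shifts are not independent: a shift for the maximizer can force a much larger one for the minimizer.

**Example 1.** Consider

$$R(x,y)=-150x^2+2xy-\frac{y^2}{200}=50x^2-\frac{(y-200x)^2}{200}.$$

This function is coercive, its Hessian has determinant $-1$, and the origin is a strict local minmax and the unique global minmax. Condition (1) reads $\epsilon_x>300-4/(\epsilon_y+\frac1{100})$. Hence

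$$\epsilon_y>\tfrac1{100}\quad\Longrightarrow\quad\epsilon_x>100.\tag{3}$$

### 2.2 Problems that Newton's method solves

**Definition 2 (Regular function).** The function $f$ is *regular* if $H(z)$ has inertia $(n_x,n_y,0)$ for every $z$, and $\|\nabla f(z)\|\to\infty$ as $\|z\|\to\infty$.

We use two forms of Hadamard's theorem [13, Section 5.3]. A $C^1$ map of $\mathbb R^n$ into itself with everywhere invertible Jacobian is a diffeomorphism of $\mathbb R^n$ if it is proper, or if the inverse of its Jacobian is uniformly bounded. In particular, a regular function has exactly one equilibrium $z^*$.

Given a direction $d$, the *Armijo rule* will mean choosing the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$\|\nabla f(z+\alpha d)\|^2\le(1-\alpha/2)\|\nabla f(z)\|^2.\tag{4}$$

**Proposition 1 (Global convergence under small modifications).** *Let $f$ be regular. Suppose that the supremum of $\|E(z)H(z)^{-1}\|$ over each compact set is less than $1$. Then the iteration (2) with the Armijo rule converges to $z^*$ from every initial point, and $\|\nabla f\|$ decreases geometrically. If $E(z)=0$ near $z^*$, the convergence is superlinear.*

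The case $E\equiv0$ is the unmodified Newton method. The argument is standard and is given in Appendix A.

## 3 Failure of global convergence

**Theorem 1 (A solution that admissible steps cannot approach).** *Let $n_x,n_y\ge2$ and $r>0$. There is a $C^\infty$ function $f$ such that:*

*i) $f$ is regular and coercive. Its only equilibrium is the origin, which is a strict local minmax and the unique global minmax.*

*ii) The unmodified Newton method with the Armijo rule converges to the origin from every initial point.*

*iii) Every admissible sequence whose initial point satisfies $\|(x_1,y_1)\|\ge r$ satisfies $\|(x_1,y_1)\|\ge4r/9$ at all iterations. Here $x_1$ and $y_1$ are the first coordinates of $x$ and $y$.*

One consequence is that the local convergence results of [1] cannot be made global under the assumptions in i). The sequences in iii) do not even have an equilibrium as an accumulation point. Moreover, for any fixed initial distribution with a density, taking $r$ small makes the probability of success arbitrarily small, uniformly over all parameter rules.

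Another consequence is that the missing merit function does not exist, even if it may be tailored to $f$.

**Corollary 1 (No merit function).** *Let $f$ be the function constructed for Theorem 1, and let $\Phi$ be any continuous function with compact sublevel sets. There is a point, other than the equilibrium, from which no admissible step decreases $\Phi$.*

We build a planar function $F$ and add the quadratic of Example 1 in two further variables. The solution of $F$ is surrounded by a ring on which $F$ is convex in $y$. On this ring the LQAC forces a shift $\epsilon_y$, the quadratic then forces a large $\epsilon_x$, and the resulting steps do not cross the ring inward. Outside the ring, $F$ is shaped to be coercive without allowing any step to jump over it.

### 3.1 The planar function

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi(t)+\chi(1-t)=1$. Then $\chi=1$ on $[1,\infty)$ and $\int_0^1\chi=\frac12$. Set

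$$\eta=10^{-2},\qquad\Lambda=10^4.$$

Define $s$ and $\xi$ by $s(0)=s'(0)=\xi(0)=0$ and

$$s''(t)=2\big(1-\chi(|t|)\big),\qquad \xi'(y)=1-\chi(|y|-3).$$

Both are smooth, and they have the following properties.

- The function $s$ is even, with $0\le s''\le2$, and $s'(t)=\operatorname{sign}t$ for $|t|\ge1$.
- Since $s'$ is concave on $[0,\infty)$, we have $s(t)\ge t^2/2$ on $[0,1]$ and $s(t)\ge t-\frac12$ on $[1,\infty)$.
- The function $\xi$ is odd and nondecreasing, with $\xi(y)=y$ on $[0,3]$ and $\xi(y)=\frac72$ on $[4,\infty)$.

Next, let

$$\kappa(u)=60\int_0^u\chi(v)\,dv,\qquad T(u)=\frac12\int_0^u\chi(v-2)\,\kappa(v)^2\,dv,$$

$$Q(u)=8\big(1-\chi(u-1)\big)\kappa(u)+720\,\chi(u-1).$$

These three functions are smooth and nondecreasing, and they vanish for $u\le0$. In addition:

- $\kappa(u)\ge60u-30$, with equality for $u\ge1$.
- $Q=8\kappa$ for $u\le1$, $Q\ge8\kappa$ for $u\le2$, and $Q=720$ for $u\ge2$.
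- $T$ is convex, $T=0$ for $u\le2$, and $T'\le\kappa^2/2$.

From now on, $u=\Lambda(y-5)$. Let $G$ be the odd function and $P$ the even function with $G(0)=P(0)=0$ and, for $y\ge0$,

$$G'(y)=\eta+\kappa(u),\qquad P'(y)=\eta y+\chi(y-3)+Q(u)-\kappa(u)-T(u)/\Lambda.$$

Near zero they equal $\eta y$ and $\eta y^2/2$, so both are smooth. Our function is

$$F(x,y)=x\,G(y)+P(y)-s\big(x-\xi(y)\big).\tag{5}$$

It satisfies $F(-x,-y)=F(x,y)$. With $s'$ and $s''$ evaluated at $x-\xi(y)$, and with $W=xG''+P''+s'\xi''$, its derivatives are

$$\begin{gathered}F_x=G-s',\qquad F_y=xG'+P'+s'\xi',\\ F_{xx}=-s'',\qquad F_{xy}=G'+s''\xi',\qquad F_{yy}=W-s''(\xi')^2.\end{gathered}\tag{6}$$

For $|y|\le5$ we have $G''=0$ and $P''=\eta+|\xi''|$. Since $|s'|\le1$, this gives

$$W\ge\eta\qquad\text{for }|y|\le5.\tag{7}$$

For $y\ge4$ we have $\xi'=\xi''=0$, so that

$$\begin{gathered}F_y=1+\eta(x+y)+(x-1)\kappa+Q-T/\Lambda,\qquad F_{xy}=\eta+\kappa,\\ F_{yy}=W=\eta+\Lambda\big((x-1)\kappa'+Q'\big)-T'.\end{gathered}\tag{8}$$

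**Lemma 1.** *The function $F$ is regular and coercive. The origin is a strict local minmax and the unique global minmax.*

*Proof.* *Regularity.* From (6),

$$F_{xy}^2-F_{xx}F_{yy}=(G')^2+2G's''\xi'+s''W.$$

The right-hand side is at least $\eta^2$ when $s''=0$, and also when $|y|\le5$, by (7). If $y\ge5$ and $s''>0$, then $x>\frac52$, so (8) gives $W\ge-\kappa^2/2$. The right-hand side is then at least $(\eta+\kappa)^2-\kappa^2\ge\eta^2$. By symmetry, the Hessian has negative determinant everywhere, and hence inertia $(1,1,0)$.

Moreover, $|F_x|\ge\eta|y|-1$, and $|F_y|\ge\eta|x|-C$ when $y$ lies in a bounded set, for a constant $C$ depending on that set. Thus $\nabla F$ is proper and $F$ is regular. At the origin, $\nabla F=0$ and $F_{yy}=\eta-2<0$, so the origin is a strict local minmax.

*The maximum at $x=0$.* We claim that $F(0,y)=P(y)-s(\xi(y))<0$ for $y>0$.

- For $0<y\le3$, this follows from $P(y)=y^2/200$ and the lower bounds on $s$.
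- For $3\le y\le5$, we have $F(0,y)\le P(5)-s(3)\le\frac{13}8-\frac52=-\frac78$.
- For $y\ge5$, (8) gives $F_y(0,y)\le722+u-\kappa(u)\le752-59u$. Hence
$$F(0,y)\le-\frac78+\frac{752^2}{118\,\Lambda}<-\frac78+\frac12<0.$$

By symmetry, $y=0$ is the unique maximizer of $F(0,\cdot)$, and the maximum is $0$.

*The maximum at $x\ne0$.* Since $T$ grows cubically and $\kappa$ linearly, (8) and symmetry show that $F(x,y)\to-\infty$ as $|y|\to\infty$. So $\phi(x)=\max_yF(x,y)$ is well defined and even. For $0<x\le3$,

$$\phi(x)\ge F(x,x)=\tfrac32\eta x^2>0.$$

For larger $x$, let $\Gamma(y)=G(y)-\eta y$. For $y\ge0$ we have $\Gamma'(y)=\kappa(u)$ and

$$T(u)\le\tfrac12\kappa(u)\int_0^u\kappa=\tfrac\Lambda2\,\Gamma'(y)\Gamma(y).$$

Therefore $P'\ge-\Gamma'-\Gamma\Gamma'/2$, and so $P\ge-\Gamma-\Gamma^2/4$. Choose $\bar y>5$ with $\Gamma(\bar y)=2$. For $x\ge3$,

$$\phi(x)\ge F(x,\bar y)\ge2x-3-\left|x-\tfrac72\right|\ge x-\tfrac12.$$

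Thus $\phi(x)\to\infty$ as $|x|\to\infty$, and $0$ is the only minimizer of $\phi$. ∎

### 3.2 A region that cannot be entered

Define the open set

$$D=\big\{(x,y):\ |x|<7,\ \ |y|<4,\ \ |x+F_y(x,y)|<7\big\},$$

which is symmetric about the origin. For $|x|\le7$ and $|y|\le4$, (6) gives

$$|F_y|\le\eta(|x|+|y|)+(1-\xi')+\xi'\le1.11.\tag{9}$$

So $D$ contains the open disc of radius $4$ about the origin, and is contained in the open disc of radius $9$.

**Lemma 2.** *An admissible step for $F$ whose shifts satisfy (3) cannot go from a point outside $D$ to a point of $D$.*

*Proof.* Suppose that $(x,y)\notin D$ and $(x^+,y^+)=(x+\Delta_x,\,y+\Delta_y)\in D$. Derivatives of $F$ without arguments are evaluated at $(x,y)$. Put

$$p=F_{xx}+\epsilon_x,\qquad q=\epsilon_y-F_{yy},\qquad b=F_{xy}>0.$$

The step solves

$$p\Delta_x+b\Delta_y=-\alpha F_x,\qquad b\Delta_x-q\Delta_y=-\alpha F_y.\tag{10}$$

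Admissibility gives $q>0$, $q\ge-F_{yy}$ and $p\ge-s''\ge-2$. Since $\epsilon_y>F_{yy}$, (3) gives

$$F_{yy}\ge\eta\quad\Longrightarrow\quad p>98.\tag{11}$$

**Entry from the side: $|y|<4$.** By symmetry and (9), we may assume that

$$\max\{x,\ x+F_y\}\ge7\qquad\text{and}\qquad x>5.8.$$

On the half-strip $\{x\ge5,\ |y|\le4\}$ we have $s'=1$ and $s''=0$. By (6) and (7), throughout this half-strip,

$$F_x=\eta y-1<0,\qquad F_{xy}=\eta,\qquad F_{yy}\ge\eta.$$

In particular $p>98$. The first equation in (10) gives $\Delta_x>-\eta\Delta_y/p$. As $|\Delta_y|<8$, the new point also lies in the half-strip. Solving (10) gives

$$(pq+\eta^2)\Delta_x=-\alpha(qF_x+\eta F_y),\qquad(pq+\eta^2)\Delta_y=\alpha(pF_y-\eta F_x).$$

If $F_y\le0$, then $x\ge7$ and $\Delta_x>0$, so $x^+>7$. If $F_y>0$, then $x+F_y\ge7$ and $\Delta_y>0$, so

$$x^++F_y(x^+,y^+)\ \ge\ 7+(1+\eta)\Delta_x+\eta\Delta_y\ >\ 7+\eta\Delta_y\Big(1-\frac{1+\eta}p\Big)\ >\ 7.$$

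Both conclusions contradict $(x^+,y^+)\in D$.

**Entry from above or below: $|y|\ge4$.** By symmetry, assume $y\ge4$. Then $\Delta_y<0$ and $|\Delta_y|>y-4$. Let $y_0=5+2/\Lambda$, the height at which $u=2$. Below this height $Q\ge8\kappa$ and $T=0$, so (8) yields

$$F_y(\tilde x,\tilde y)>0.97\qquad\text{for }\tilde x>-7,\quad4\le\tilde y\le y_0.\tag{12}$$

We distinguish three cases.

*Case 1: $\Delta_x\ge0$.* The second equation in (10) gives $F_y<0$. Since $F_y(\cdot,y)$ is affine with slope $b$ and $\alpha\le1$, the same equation gives

$$F_y(x^+,y)+q|\Delta_y|=(1-\alpha)F_y\le0.\tag{13}$$

In particular $F_y(x^+,y)<0$, so $y>y_0$ by (12).

On $[y_0,\infty)$ the function $F_y(x^+,\cdot)$ is concave, because there $\kappa$ is affine, $Q$ is constant and $T$ is convex. Also, $F_{yy}(\cdot,y)$ is nondecreasing by (8), so $-F_{yy}(x^+,y)\le-F_{yy}\le q$. Consequently

$$0<F_y(x^+,y_0)\le F_y(x^+,y)-F_{yy}(x^+,y)\,(y-y_0)\le F_y(x^+,y)+q|\Delta_y|,$$

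which contradicts (13).

In the remaining cases $\Delta_x<0$. Then $x>x^+>-7$, and (10) becomes

$$p|\Delta_x|+b|\Delta_y|=\alpha F_x,\qquad b|\Delta_x|=\alpha F_y+q|\Delta_y|.\tag{14}$$

Since $\kappa$ is nondecreasing, we also have

$$F_x\le G(y)+1\le1+\eta y+\kappa(u)\max\{y-5,0\}.\tag{15}$$

*Case 2: $\Delta_x<0$ and $u\le1$.* Here $F_{yy}=\eta+\Lambda(x+7)\kappa'\ge\eta$, so $p>98$. Moreover $b<31$, $F_x<2$ by (15), and $F_y>0.97$ by (12). The first equation in (14) gives $|\Delta_x|<\alpha/49$. The second gives $|\Delta_x|>\alpha/32$, a contradiction.

*Case 3: $\Delta_x<0$ and $u>1$.* Here $\kappa>30$. By (14), (15) and $\alpha\le1$,

$$p|\Delta_x|<1+\eta y+\kappa\,(y-5)-(\eta+\kappa)(y-4)=1+4\eta-\kappa<-28.$$

Thus $p<0$, which requires $s''>0$ and hence $x<\frac92$. But then $|\Delta_x|<12$, and $p\ge-2$ gives $p|\Delta_x|>-24$, a contradiction. ∎

*Proof of Theorem 1 and Corollary 1.* First let $r=9$, and take

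$$f(x,y)=F(x_1,y_1)+R(x_2,y_2)+\sum_{i\ge3}x_i^2-\sum_{j\ge3}y_j^2.$$

The summands involve disjoint variables, so i) follows from Lemma 1 and Example 1. Statement ii) follows from Proposition 1.

Both $\nabla_{yy}f$ and the matrix in (1) are diagonal. Hence (LQAC) for $f$ implies (LQAC) for $F$ and for $R$, with the same $\epsilon_x$ and $\epsilon_y$. The condition for $R$ gives (3).

The linear system in (2) also decouples. The pair $(x_1,y_1)$ therefore takes an admissible step for $F$ that satisfies (3). By Lemma 2, the closed set

$$\mathcal K=\{z:(x_1,y_1)\notin D\}$$

is invariant under all admissible steps. This proves iii), because $D$ lies between the discs of radii $4$ and $9$.

A function $\Phi$ as in Corollary 1 attains its minimum over $\mathcal K$. No admissible step from a minimizer decreases $\Phi$, and $\mathcal K$ contains no equilibrium.

For general $r$, replace $f(z)$ by $\rho^2f(z/\rho)$ with $\rho=r/9$. This preserves the Hessians at corresponding points and multiplies all steps by $\rho$. ∎

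## 4 Algorithmic development and its limits

We now ask when a global guarantee is possible. For $\sigma,\delta>0$, let $\mathcal F(\sigma,\delta)$ be the class of $C^2$ functions, in any dimensions, such that for all $z$

$$\operatorname{inertia}(H(z))=(n_x,n_y,0),\qquad\|H(z)^{-1}\|\le1/\sigma,\qquad\nabla_{yy}f(z)\prec\delta I.$$

No convexity in $x$ is assumed. By Hadamard's theorem these functions are regular. The unmodified Newton method with the Armijo rule therefore finds their equilibrium, whatever the value of $\delta$.

### 4.1 The threshold for an Armijo rule

Write $\lambda(z)=\lambda_{\max}(\nabla_{yy}f(z))$, and consider the shifts

$$\epsilon_x(z)=0,\qquad\epsilon_y(z)=\begin{cases}0&\text{if }\lambda(z)<0,\\[2pt] \frac12\big(\lambda(z)+\sigma\big)&\text{otherwise.}\end{cases}\tag{16}$$

**Theorem 2 (Sharp threshold for globalization).**

*i) Let $\delta\le\sigma$ and $f\in\mathcal F(\sigma,\delta)$. The shifts (16) and the Armijo rule generate an admissible sequence that converges to the equilibrium from every initial point. If the equilibrium is a strict local minmax, the convergence is superlinear.*

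*ii) Let $\delta>\sigma$. There is a $C^\infty$ function $f\in\mathcal F(\sigma,\delta)$ with $n_x=n_y=1$ and $\|H\|<\delta$ everywhere, whose equilibrium is a strict local minmax at the origin, such that $\|z_k\|$ is nondecreasing along every admissible sequence with $\|z_0\|\ge1$.*

Thus the simple rule (16), which needs only the value of $\sigma$, succeeds on every class $\mathcal F(\sigma,\delta)$ on which any admissible rule does. Good conditioning does not help above the threshold, since the Hessians in ii) have condition number at most $\delta/\sigma$, which can be arbitrarily close to $1$.

For ii) we rotate a quadratic form slowly on a logarithmic scale, a device familiar from John's work on near-isometries [14]. Let

$$M_\theta=\begin{bmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{bmatrix},$$

whose eigenvalues are $\pm1$.

**Lemma 3.** *Let $\bar\theta\in[0,\pi]$ and $\tau>0$. There is a $C^\infty$ function $h$ on $\mathbb R^2$ that equals $\frac12(x^2-y^2)$ near the origin and $\frac12z^\top M_{\bar\theta}z$ for $\|z\|\ge1$, and whose Hessian at each point is within $\tau$ of $M_\theta$ for some $\theta\in[0,\bar\theta]$.*

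*Proof.* For $L\ge1$, set

$$\theta(z)=\bar\theta\,\chi\big(1+L^{-1}\log\|z\|\big),\qquad h(z)=\tfrac12z^\top M_{\theta(z)}z,$$

with $\theta(0)=0$. Then $\theta=0$ for $\|z\|\le e^{-L}$ and $\theta=\bar\theta$ for $\|z\|\ge1$. For a constant $C$ depending only on $\chi$,

$$\|z\|\,\|\nabla\theta\|\le C/L,\qquad\|z\|^2\|\nabla^2\theta\|\le C/L.$$

The derivatives of $M_\theta$ with respect to $\theta$ have norm $1$. Therefore

$$\|\nabla^2h(z)-M_{\theta(z)}\|\le2\|z\|\|\nabla\theta\|+\tfrac12\|z\|^2\big(\|\nabla\theta\|^2+\|\nabla^2\theta\|\big),$$

which is less than $\tau$ for large $L$. ∎

*Proof of Theorem 2.* i) Since $\lambda(z)<\sigma$, the choice (16) satisfies $\lambda(z)<\epsilon_y(z)<\sigma$. Thus $\nabla_{yy}f-\epsilon_yI\prec0$. Also $\|E\|<\sigma$, so $H+\mu E$ is nonsingular for all $\mu\in[0,1]$, and $H+E$ has the inertia of $H$. This proves (LQAC).

On a compact set, the continuous function $\lambda$ has a maximum less than $\sigma$. Hence $\|EH^{-1}\|\le\epsilon_y/\sigma$ has supremum less than $1$ there. Near a strict local minmax, (16) gives $E=0$. Proposition 1 now applies.

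ii) Let $m=(\sigma+\delta)/2$. Take $f=mh$, where $h$ is given by Lemma 3 with $\bar\theta=\pi$ and $\tau<(\delta-\sigma)/(\delta+\sigma)$. At every point, $H$ has one eigenvalue in $(\sigma,\delta)$ and one in $(-\delta,-\sigma)$. So $f\in\mathcal F(\sigma,\delta)$, and the origin is a strict local minmax.

For $\|z\|\ge1$ we have $f=\frac m2(y^2-x^2)$. There (LQAC) means $\epsilon_x,\epsilon_y>m$, and (2) becomes

$$x^+=\Big(1+\frac{\alpha m}{\epsilon_x-m}\Big)x,\qquad y^+=\Big(1+\frac{\alpha m}{\epsilon_y-m}\Big)y.$$

Hence $\|z^+\|\ge\|z\|$. ∎

**Remark 1 (Coercivity).** Unlike the function of Theorem 1, the function in ii) is not coercive, and its equilibrium is only a local minmax. Coercivity can be restored if steps have length at most a fixed $\Delta$. Outside the disc of radius $1+\Delta$, rotate back from $\theta=\pi$ to $\theta=0$ at the same slow rate; a deformation is undone similarly in [10]. The Hessian bounds are unchanged, and $f=\frac m2(x^2-y^2)$ far from the origin. Steps from $1\le\|z\|\le1+\Delta$ still move outward, and steps from farther away are too short to enter the unit disc.

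### 4.2 The cost of guaranteeing instability

To destabilize non-minmax equilibria, lines 7–8 of Algorithm 1 in [1] impose the following test in addition to (LQAC).

> **(I)** If $H(z)$ has inertia $(n_x,n_y,0)$ and $\nabla_{yy}f(z)$ is not negative definite, then $H(z)+\mu E$ must have a different inertia for some $\mu\in(0,1)$.

The algorithm applies this test whenever the gradient exceeds a tolerance $\delta_\epsilon$, so also far from any equilibrium.

**Theorem 3 (The instability test lowers the threshold to zero).** *For $\delta\in(0,1]$, let*

$$f(x,y)=xy-\frac\delta2\log(1+y^2).$$

*Then $f\in\mathcal F(\frac12,\delta)$, the origin is a strict local minmax, and $f(0,y)\le f(0,0)\le f(x,0)$ for all $x,y$. Moreover:*

*i) From every point, two admissible steps with $\epsilon_x=0$ and $\alpha=1$ reach the origin.*

*ii) The set $\Omega=\{y\ge3,\ xy\ge2\delta\}$ is invariant under all admissible steps that satisfy (I).*

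On $\Omega$ we have $\nabla_xf=y\ge3$. So Algorithm 1 of [1], with any tolerance $\delta_\epsilon<3$ and any step sizes in $(0,1]$, never leaves $\Omega$. The gradient and Hessian of $f$ are uniformly within $\delta$ of those of $xy$, which is one of the benchmarks in [1].

*Proof.* The Hessian is

$$H=\begin{bmatrix}0&1\\1&c\end{bmatrix},\qquad c=\delta\,\frac{y^2-1}{(1+y^2)^2}\in[-\delta,\delta).$$

It has determinant $-1$ and norm at most $2$, so $f\in\mathcal F(\frac12,\delta)$. The claims about the origin are immediate.

Put $n=\delta y/(1+y^2)$, $g=\nabla_yf=x-n$, $p=\epsilon_x$ and $q=\epsilon_y-c$. Condition (LQAC) reduces to $q>0$. A step with $\alpha=1$ solves

$$p\Delta_x+\Delta_y=-y,\qquad\Delta_x-q\Delta_y=-g.\tag{17}$$

i) With $p=0$, the first step gives $y^+=0$. The second step then has $\Delta_y=0$ and $\Delta_x=-x$.

ii) Since $\Omega$ is convex, it suffices to consider $\alpha=1$. On $\Omega$,

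$$0<c<\frac\delta{y^2},\qquad\frac{9\delta}{10y}\le n<\frac\delta y,\qquad g>\frac\delta y.$$

The test (I) requires $\det(H+\mu E)=\mu p(c-\mu\epsilon_y)-1\ge0$ for some $\mu$. Maximizing over $\mu$ shows that

$$pc^2\ge4\epsilon_y=4(q+c).$$

Hence $pc\ge4$ and $1+pq\le p(c+q)\le p^2c^2/4$. It follows that $pg-y\ge p(g-cy/4)\ge3p\delta/(4y)$. Solving (17),

$$\Delta_y=\frac{pg-y}{1+pq}\ \ge\ \frac{3\delta}{p\,y\,c^2}\ \ge\ \frac{3y^3}{p\,\delta}.$$

In particular, $y^+=ty$ with $t>1$. Equations (17) also give $x^+=n+q\Delta_y>n$ and $x^+=x-y^+/p$.

If $t\ge20/9$, then $x^+y^+>nty\ge2\delta$. If $t<20/9$, then $x\ge2\delta/y$ gives

$$x^+y^+-xy=x\Delta_y-\frac{t^2y^2}p\ \ge\ (6-t^2)\frac{y^2}p\ >\ 0.$$

In both cases $(x^+,y^+)\in\Omega$. ∎

One could hope to replace (I) by a milder test on the Hessian. The next result shows that this does not help, provided the guarantee has to survive a reduction of the step size.

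Let $n_x=n_y=1$. Call a map $H\mapsto E(H)$ a *selective Hessian rule* if it has the following two properties.

- Its shifts satisfy (LQAC).
- For every nonsingular $H$ with positive $yy$ entry and every $\alpha\in(0,1]$, the origin is not asymptotically stable for $z^+=z-\alpha(H+E(H))^{-1}Hz$.

Conditions (LQAC) and (I) together imply the second property. Indeed, they make $H+\mu E$ singular for some $\mu\in(0,1)$, and a null vector is an eigenvector of the iteration with eigenvalue $1+\alpha\mu/(1-\mu)>1$.

**Theorem 4 (No selective Hessian rule has a positive threshold).** *For every $\delta\in(0,1]$ there is a planar $C^\infty$ function $f\in\mathcal F(\frac12,\delta)$, whose equilibrium is a strict local minmax at the origin, with the following property. For every selective Hessian rule there is a bounded set such that all sequences generated by the rule from outside that set stay outside the unit disc, for all step sizes in $(0,1]$.*

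*Proof.* Take $f=h$ from Lemma 3, with $\cos\bar\theta=-\delta/2$ and $\tau<\delta/2$. The Hessian has inertia $(1,1,0)$, singular values at least $1-\tau>\frac12$, and $yy$ entry at most $\delta/2+\tau<\delta$. So $f\in\mathcal F(\frac12,\delta)$.

Outside the unit disc the Hessian equals $M=M_{\bar\theta}$, whose $yy$ entry is positive. The iteration there is

$$z^+=z+\alpha Az,\qquad A=-\big(M+E(M)\big)^{-1}M.$$

Both $M$ and $M+E(M)$ have negative determinant, so $\det A>0$. If $\operatorname{tr}A<0$, both eigenvalues of $A$ would have negative real part. The matrix $I+\alpha A$ would then have spectral radius less than $1$ for small $\alpha$, which selectivity excludes. Hence $\operatorname{tr}A\ge0$.

It follows that $A^\top V+VA\succeq0$ for some $V\succ0$. For $\operatorname{tr}A>0$ this is Lyapunov's theorem applied to $-A$. For $\operatorname{tr}A=0$ it holds because $A$ is similar to a skew-symmetric matrix.

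Thus $(z^+)^\top Vz^+\ge z^\top Vz$ for every $\alpha\ge0$. The set $\{z:z^\top Vz>\lambda_{\max}(V)\}$ lies outside the unit disc, is invariant, and has bounded complement. ∎

**Remark 2 (Using the gradient to trigger the test).** Below the threshold of Theorem 2, this conflict disappears if the rule may also use the gradient. Let $f\in\mathcal F(\sigma,\sigma)$, and suppose that $\nabla_{yy}f$ is $\ell$-Lipschitz. The inverse of $\nabla f$ is $1/\sigma$-Lipschitz, so

$$|\lambda(z)-\lambda(z^*)|\le\ell\,\|\nabla f(z)\|/\sigma.$$

Use the iteration of [1] where $\lambda(z)>\ell\|\nabla f(z)\|/\sigma$, and use (16) with the Armijo rule elsewhere. If $z^*$ is a local minmax, then $\lambda(z^*)\le0$, the switch never occurs, and Theorem 2 gives global convergence. If $\lambda(z^*)>0$, the switch occurs on a whole neighborhood of $z^*$, where the local instability analysis of [1] applies.

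## 5 Conclusion

In minimization, a well-posed quadratic model always supplies a direction of progress. In minmax optimization it need not. With one scalar shift per player and step sizes in $(0,1]$, the LQAC can exclude every route to the solution of a coercive problem that the unmodified Newton method solves. On the classes $\mathcal F(\sigma,\delta)$, an Armijo rule restores global convergence exactly when $\delta\le\sigma$, provided the instability test is not imposed at every iterate.

Theorem 1 relies on the same shift being applied to all of a player's variables, and its function has an unbounded Hessian. The planar example of Theorem 2 covers all block-diagonal modifications and has a bounded Hessian, but our coercive version of it requires a bound on the step length. We leave open whether one example can combine all these features. In any case, a globally convergent extension of [1] must either restrict the problem class or sometimes take a step that is not admissible.

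## Appendix A: Proof of Proposition 1

The set $K=\{z:\|\nabla f(z)\|\le\|\nabla f(z_0)\|\}$ is compact. For $z\in K$, write $g=\nabla f(z)$. The matrix $H+E=(I+EH^{-1})H$ has an inverse that is bounded uniformly on $K$. So $d=-(H+E)^{-1}g$ and $v=-Hd$ have norm at most $C\|g\|$, for a constant $C$.

Since $g=v+EH^{-1}v$, we have $\|g-v\|\le\|v\|$, that is, $2g^\top v\ge\|g\|^2$. By uniform continuity of $H$ on bounded sets,

$$\nabla f(z+\alpha d)=g-\alpha v+o(\alpha)\|g\|$$

as $\alpha\to0$, uniformly on $K$. Hence

$$\|\nabla f(z+\alpha d)\|^2\le\big(1-\alpha+o(\alpha)\big)\|g\|^2.$$

The step sizes chosen by (4) are therefore bounded below by a positive constant. The iterates remain in $K$, and $\|\nabla f\|$ decreases geometrically. As $\nabla f$ is a diffeomorphism, the iterates converge to $z^*$.

If $E=0$ near $z^*$, then $\|\nabla f(z+d)\|=o(\|g\|)$ as $z\to z^*$. The full step is eventually accepted, and the convergence is superlinear. ∎
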